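# A Short Proof of Global Convergence for the Non-Quasi-Newton Family with Non-Monotone Line Search on Uniformly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of H.-W. Liu's global convergence theorem for the non-quasi-Newton family with a non-monotone Wolfe-type line search. The objective is $C^2$ and uniformly convex on a bounded convex level set, and the update parameter lies in $[(1-\nu)\varphi_k^*,\,1-\delta]$. The proof rests on one inequality: at each iteration, either a fixed positive function of the Hessian approximation falls by at least one, or the gradient is bounded by a quantity that the line search drives to zero. Two quadratic examples show that $\varphi_k>\varphi_k^*$ alone does not give convergence, and that the stated range does not give superlinear convergence.

**Keywords** Non-quasi-Newton family; Broyden class; non-monotone line search; global convergence; unconstrained optimization

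## 1 Introduction

We study the problem

$$\min_{x\in R^n} f(x) \tag{1}$$

and the iteration $x_{k+1}=x_k-\lambda_kH_kg_k$, where $\lambda_k>0$, $g_k=\nabla f(x_k)$ and $H_k=B_k^{-1}$. Write

$$f_k=f(x_k),\qquad s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k,\qquad \sigma_k=-g_k^Ts_k .$$

The non-quasi-Newton family of Chen and Jiao [4,5], which builds on work of Yuan [2] and of Yuan and Byrd [3], uses the update

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{Q_k}{(y_k^Ts_k)^2}\,y_ky_k^T+\varphi_kV_kV_k^T. \tag{2}$$

Here $t\in[0,1]$ is a parameter and

$$Q_k=t\,y_k^Ts_k+2(1-t)R_k,\qquad R_k=f_{k+1}-f_k+\sigma_k,$$

$$V_k=(s_k^TB_ks_k)^{1/2}\Big(\frac{y_k}{y_k^Ts_k}-\frac{B_ks_k}{s_k^TB_ks_k}\Big).$$

The case $t=1$ is the Broyden class. Put

$$\mu_k=\frac{(s_k^TB_ks_k)(y_k^TH_ky_k)}{(y_k^Ts_k)^2}\ge1,\qquad \varphi_k^*=\frac1{1-\mu_k}, \tag{3}$$

with $\varphi_k^*=-\infty$ when $\mu_k=1$. For fixed $\delta,\nu\in(0,1)$ we require $\varphi_k\in[(1-\nu)\varphi_k^*,\,1-\delta]$. Equivalently,

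$$\varphi_k\le1-\delta\qquad\text{and}\qquad 1+\varphi_k(\mu_k-1)\ge\nu. \tag{4}$$

For the Broyden class with Wolfe steps, convergence on convex problems is due to Powell [6] for $\varphi_k=0$ and to Byrd, Nocedal and Yuan [7] for $0\le\varphi_k\le1-\delta$. Zhang and Tewarson [8] admitted negative parameters, and Byrd, Liu and Nocedal [9] treated the range (4) for uniformly convex functions. The recent DFP counterexample [10] shows that $\delta=0$ cannot be allowed. Non-monotone line searches began with Grippo, Lampariello and Lucidi [11], and were combined with quasi-Newton updates in [12,13]. H.-W. Liu [1] combined one with the family (2). We consider his method in the following form.

**Algorithm 1**

Step 1. Choose $x_0$, a symmetric positive definite $B_0$, and constants $0<\varepsilon_1\le\varepsilon_2<1$ and $p<1$. Set $k=0$.

Step 2. If $g_k=0$, stop. Otherwise take any $\lambda_k>0$ such that

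$$f_{k+1}\le f_h-\varepsilon_1\sum_{j=h}^k\sigma_j\quad\text{for some }h\in\{0,\dots,k\}, \tag{5}$$

$$g_{k+1}^Ts_k\ge\max\{\varepsilon_2,\,1-\|s_k\|^p\}\,g_k^Ts_k. \tag{6}$$

Step 3. Compute $B_{k+1}$ from (2) with $\varphi_k$ satisfying (4), increase $k$ by one, and return to Step 2.

Conditions (5) and (6) are the acceptance inequalities from which Lemmas 2.5 and 2.6 of [1] start. The test printed in [1] takes the minimum of two ratios, and so implies (5) with $h=k$. Taking the maximum, as in Toint's rule [14], gives (5) with $h$ equal to $k$ or to a recent reference index. We allow any $h\le k$, with no bound on the memory.

The main theorem of [1] asserts that $\|g_k\|\to0$ when $f$ is uniformly convex. Its statement refers to the condition $\varphi_k>\varphi_k^*$, but its introduction and its proof use (4). We prove it under (4). Example 3.2 shows that it is false under $\varphi_k>\varphi_k^*$ alone.

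The proof in [1] follows the pattern of [6,7], of which [15, Theorem 1] gives a detailed recent account. It assumes that the gradients stay away from zero, separates the two signs of $\varphi_k$, expands $\|V_k\|^2$ and compares the terms asymptotically. It then applies the arithmetic-geometric mean inequality twice and compares products. The line search is handled by tracing a chain of reference iterations backwards. The contradiction obtained gives only $\liminf\|g_k\|=0$.

A shorter route is known for BFGS, through the function

$$\psi(B)=\operatorname{tr}B-\ln\det B$$

of Byrd and Nocedal [16]; see [17, Lemma 2.3] for a compact version. As we recall it, [9] also uses $\psi$ for the range (4). We borrow this function, and the determinant formula (10) below is classical.

What we change is the use of $\ln x\le x-1$. The BFGS argument applies it to $\|Bs\|^2/s^TBs$, which uses up the negative term in the trace. We apply it to a multiple of $s^TBs/y^Ts$. The resulting bound is affine in these two ratios, and the term $\varphi_kV_kV_k^T$ only changes its coefficients. The bound holds at every iteration and for both signs of $\varphi_k$, so no case distinction, angle estimate or product over iterations is needed. A one-line induction replaces the chain of reference iterations, and the argument gives the full limit.

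## 2 Preliminary assumptions and lemmas

**Assumption 1.** The level set $D=\{x: f(x)\le f(x_0)\}$ is bounded and convex. There are constants $0<m\le M$ such that the Hessian $G$ of $f$ satisfies $mI\preceq G(x)\preceq MI$ on $D$.

**Assumption 2.** $f\in C^2$.

These are the assumptions of [1]. There $f$ is described as uniformly convex, and the convexity of $D$ is used tacitly to obtain $m\|s_k\|^2\le y_k^Ts_k\le M\|s_k\|^2$. Both assumptions hold throughout. The set $D$ is compact, so $f$ has a global minimizer $x^*\in D$. We assume that the algorithm does not stop.

**Lemma 2.1.** If $x_k,x_{k+1}\in D$ and $s_k\neq0$, then $R_k>0$, $y_k^Ts_k>0$, and

$$\|y_k\|^2\le M\,y_k^Ts_k,\qquad \frac mM\le\frac{Q_k}{y_k^Ts_k}\le2. \tag{7}$$

**Proof.** We have $y_k=\bar Gs_k$, where $\bar G=\int_0^1G(x_k+\theta s_k)\,d\theta$ satisfies $mI\preceq\bar G\preceq MI$. The first bound follows from $\bar G^2\preceq M\bar G$. Taylor's formula and convexity give

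$$\tfrac m2\|s_k\|^2\le R_k\le y_k^Ts_k\le M\|s_k\|^2 .$$

Thus $2R_k/y_k^Ts_k\in[m/M,2]$, and $Q_k/y_k^Ts_k$ is a convex combination of this number and $1$. ∎

The next lemma contains all of the matrix analysis.

**Lemma 2.2.** Let $B_k$ be positive definite, let $x_k,x_{k+1}\in D$, and let (4) hold. Then $B_{k+1}$ is positive definite and

$$\psi(B_{k+1})\le\psi(B_k)-1+\frac{\lambda_k}{\sigma_k}\Big(K\frac{\sigma_k^2}{y_k^Ts_k}-\delta^2\|g_k\|^2\Big), \tag{8}$$

where $K=M/\delta+Me^{2M}/(\nu m)$.

**Proof.** Drop the index $k$, write $B_+=B_{k+1}$, and set

$$u=\frac{Bs}{\sqrt{s^TBs}},\qquad z=\frac{\sqrt{s^TBs}}{y^Ts}\,y,\qquad r=\frac{s^TBs}{y^Ts},\qquad \rho=\frac{Q}{s^TBs}.$$

Then (2) reads

$$B_+=B-uu^T+\rho zz^T+\varphi(z-u)(z-u)^T,$$

and (7) gives $\|z\|^2\le Mr$ and $m/M\le\rho r\le2$.

*Trace.* We have $\varphi\le1-\delta$ and $\|z-u\|^2\le(1+\delta)\|u\|^2+(1+1/\delta)\|z\|^2$. Hence $\varphi\|z-u\|^2\le(1-\delta^2)\|u\|^2+\|z\|^2/\delta$, and

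$$\operatorname{tr}B_+-\operatorname{tr}B\le2M+\frac M\delta r-\delta^2\|u\|^2. \tag{9}$$

*Determinant.* We have $u^THu=u^THz=1$ and $z^THz=\mu$. So in a suitable orthonormal basis $B^{-1/2}u=(1,0)$ and $B^{-1/2}z=(1,v)$, where $v\in R^{n-1}$ and $\|v\|^2=\mu-1$. In this basis

$$B^{-1/2}B_+B^{-1/2}=\begin{pmatrix}\rho&\rho v^T\\ \rho v& I+(\rho+\varphi)vv^T\end{pmatrix}.$$

The Schur complement of the entry $\rho>0$ is $I+\varphi vv^T$. Therefore

$$\frac{\det B_+}{\det B}=\rho\,\big(1+\varphi(\mu-1)\big). \tag{10}$$

By (4), the Schur complement is positive definite, hence so is $B_+$, and the ratio (10) is at least $\nu m/(Mr)$.

Combining this with (9) and using $\ln x\le x-1$, we obtain

$$\psi(B_+)-\psi(B)\le\ln\frac{Me^{2M}r}{\nu m}+\frac M\delta r-\delta^2\|u\|^2\le-1+Kr-\delta^2\|u\|^2 .$$

Finally, $Bs=-\lambda g$ and $s^TBs=\lambda\sigma$. Thus $r=\lambda\sigma/y^Ts$ and $\|u\|^2=\lambda\|g\|^2/\sigma$, which gives (8). ∎

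The last lemma contains all that we need from the line search. Its final estimate follows [1, Lemma 2.6].

**Lemma 2.3.** In Algorithm 1, $x_k\in D$, $B_k$ is positive definite and $\sigma_k>0$ for every $k$. Moreover,

$$\sum_{k=0}^\infty\sigma_k<\infty\qquad\text{and}\qquad\frac{\sigma_k^2}{y_k^Ts_k}\to0 .$$

**Proof.** Put $E_k=f_k+\varepsilon_1\sum_{j<k}\sigma_j$. Condition (5) says precisely that $E_{k+1}\le E_h$ for some $h\le k$. By induction, $E_k\le E_0=f_0$ for all $k$.

If $B_0,\dots,B_k$ are positive definite, then $\sigma_j=\lambda_jg_j^TH_jg_j>0$ for $j\le k$. Hence $x_k,x_{k+1}\in D$, and $B_{k+1}$ is positive definite by Lemma 2.2. This proves the first assertion. The bound $E_k\le f_0$ now gives $\varepsilon_1\sum_k\sigma_k\le f_0-f(x^*)$.

By (6), $y_k^Ts_k\ge\min\{1-\varepsilon_2,\|s_k\|^p\}\,\sigma_k$. Let $q=\max\{p,0\}<1$. Since $\sigma_k\le\|g_k\|\|s_k\|$,

$$\frac{\sigma_k^2}{y_k^Ts_k}\le\max\Big\{\frac{\sigma_k}{1-\varepsilon_2},\ \sigma_k^{1-q}\|g_k\|^q\|s_k\|^{q-p}\Big\}.$$

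The right side tends to zero, because $\sigma_k\to0$ while $g_k$ and $s_k$ are bounded. ∎

## 3 Global convergence

**Theorem 3.1.** Let Assumptions 1 and 2 hold, let $B_0$ be any symmetric positive definite matrix, and let $t\in[0,1]$. Suppose that $\{x_k\}$ is generated by the update (2), with $\varphi_k$ satisfying (4) and stepsizes satisfying (5) and (6). Then $x_k\to x^*$ and

$$\lim_{k\to\infty}\|g_k\|=0 .$$

**Proof.** The function $\psi$ is positive, being the sum of $\beta-\ln\beta$ over the eigenvalues $\beta$ of its argument. Hence $\psi(B_{l+1})>\psi(B_l)-1$ for all $l$ in some infinite set $L$. By (8) and Lemma 2.3,

$$\delta^2\|g_l\|^2\le K\frac{\sigma_l^2}{y_l^Ts_l}\to0\qquad(l\to\infty,\ l\in L).$$

Convexity gives $f_j-f_{j+1}\le\sigma_j$ and $f_l-f(x^*)\le g_l^T(x_l-x^*)$. So for $k<l$,

$$\tfrac m2\|x_k-x^*\|^2\le f_k-f(x^*)\le\sum_{j=k}^\infty\sigma_j+\|g_l\|\operatorname{diam}D .$$

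Let $l\to\infty$ in $L$, and then let $k\to\infty$. This gives $x_k\to x^*$, and so $g_k\to\nabla f(x^*)=0$. ∎

This completes the proof of the main theorem. The two examples below are not part of it. They explain why the theorem is stated with (4), and why no superlinear rate is claimed.

Both examples use $n=2$, $f(x)=\frac12\|x\|^2$, $p=0$ and $\lambda_k=1$. Then $y_k=s_k$ and $Q_k=\|s_k\|^2$, and (6) becomes $\|s_k\|^2\ge(1-\varepsilon_2)\sigma_k$. Suppose that in some orthonormal frame $x_k=(a,b)$ and $H_k=\operatorname{diag}(1,\tau)$, where $ab\ne0$ and $0<\tau\ne1$. Then

$$s_k=-(a,\tau b),\quad x_{k+1}=(0,(1-\tau)b),\quad \sigma_k=a^2+\tau b^2,\quad f_k-f_{k+1}=\sigma_k-\tfrac12\|s_k\|^2 .$$

In a frame whose first axis lies along $s_k$, we have $x_{k+1}=(a',b')$ with

$$|a'|=\frac{|1-\tau|\,\tau b^2}{\|s_k\|}>0,\qquad |b'|=\frac{|1-\tau|\,|ab|}{\|s_k\|}>0 .$$

Since $B_{k+1}s_k=s_k$, the matrix $B_{k+1}$ is diagonal in this frame, with first entry $1$. Also $\mu_k>1$, because $B_ks_k=-x_k$ is not parallel to $y_k$. The identity (10) holds for every real $\varphi_k$. It shows that we obtain $H_{k+1}=\operatorname{diag}(1,\tau')$, for any prescribed $\tau'>0$, by choosing $\varphi_k>\varphi_k^*$ with

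$$1+\varphi_k(\mu_k-1)=\frac{\tau\,\sigma_k}{\tau'\|s_k\|^2}. \tag{11}$$

For $\tau'\ne1$ the construction can be repeated.

**Example 3.2 ($\varphi_k>\varphi_k^*$ does not give convergence).** Start at $x_0=(1,2)$, and at each iteration arrange that $\tau=a^2/(2\|x_k\|^2)<\frac12$. Then

$$a^2\le\|s_k\|^2\le\sigma_k\le\tfrac32a^2,\qquad |a'|\le\tfrac12|a| .$$

The Wolfe conditions, which are (5) with $h=k$ and (6) with $p=0$, hold for $\varepsilon_1=\frac14$ and $\varepsilon_2=\frac12$. But $f_k\ge f_0-\sum_j\sigma_j\ge\frac52-\frac32\sum_{j\ge0}4^{-j}=\frac12$. Thus $\|g_k\|\ge1$ for all $k$.

**Example 3.3 (condition (4) does not give superlinear convergence).** Let $\varepsilon_1<\frac12$. Keep $\tau>1$ fixed and start at $x_0=(\sqrt\tau,1)$. The relation $a^2=\tau b^2$ is preserved, since $|a'/b'|=\tau|b/a|$. By (11) and the formulas above,

$$1+\varphi_k(\mu_k-1)=\frac{\sigma_k}{\|s_k\|^2}=\frac2{1+\tau},\qquad \frac{f_k-f_{k+1}}{\sigma_k}=\frac{3-\tau}4,\qquad \frac{\|x_{k+1}\|}{\|x_k\|}=\frac{\tau-1}{\sqrt{\tau+1}} .$$

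Thus $\varphi_k<0$. For $\tau$ close to $1$, condition (4) holds and every unit step satisfies the Wolfe conditions. The convergence is nevertheless only linear.

Consequently the separate superlinear assertion in [1, Theorem 3.2] needs further hypotheses. This agrees with the finding of [9] that superlinear convergence severely restricts negative values of $\varphi_k$.
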